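\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\Din}{\mathbb{D}_0}
\newcommand{\Dout}{\mathbb{D}_\infty}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}

\title{Global Convergence and Spurious Minima of\\ Orthogonal Regularization for Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

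\begin{abstract}
A standard way to make a convolutional layer orthogonal is to penalize the distance between the self-correlation of its kernel and the identity. This penalty is a nonconvex quartic, and minimizing it comes with no known general guarantee. In a large experiment, \citet{achour2022} found that minimization succeeded for every rectangular layer and failed for some square ones. This article studies that dichotomy. For one-dimensional convolutions, we prove that every second-order critical point of a rectangular layer is exactly orthogonal, so that gradient descent succeeds from almost every initialization. One extra channel is enough, regardless of the width, the stride and the length of the kernel. In dimension two and above, we exhibit a spurious local minimum for square layers with unit stride, any number of channels and any kernel size $k\geq2$. Finally, rectangular layers with unit stride in dimension $d$ have no spurious valley once their aspect ratio exceeds $k^{d-1}$, whereas rectangularity alone is insufficient when $d\geq5$.
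\end{abstract}

\section{Introduction}

Take a convolutional layer acting on $d$-dimensional signals, with $C$ input channels, $M$ output channels, stride $S$ and kernel size $k\geq S$. Its kernel $K$ consists of matrices $K_t\in\bR^{M\times C}$ indexed by $t\in\{0,\dots,k-1\}^d$, and we put $K_t=0$ for all other $t\in\bZ^d$. We are interested in the problem
\begin{equation}\label{eq:problem}
\min_K\ \cL(K)=\sum_{u\in\bZ^d}\Big\|\sum_{t}K_{t+Su}K_t^\top-\delta_{u,0}I_M\Big\|^2-\max(0,M-CS^d).
\end{equation}
The function $\cL$ is nonnegative. It vanishes exactly when the linear operator defined by the layer has orthonormal rows (if $M\leq CS^d$) or orthonormal columns (if $M\geq CS^d$). Such \emph{orthogonal} layers help to train very deep networks \citep{xiao2018} and are building blocks of certifiably robust classifiers \citep{li2019,trockman2021,singla2021}. \citet{wang2020} and \citet{qi2020} proposed to obtain them by adding $\cL$ to the training loss.

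This approach presumes that descending $\cL$ leads to an orthogonal layer. For a dense layer ($k=1$), a singular value decomposition shows that it does. For a convolution, the gradient of $\cL$ is the truncation of a longer filter to the support of the kernel. It can therefore vanish far from orthogonality, and the singular values at different frequencies cannot be moved independently.

\citet[Section~3.1.1]{achour2022} examined the question numerically, by minimizing $\cL$ for $44\,924$ two-dimensional architectures. Call a layer \emph{square} if $M=CS^d$ and \emph{rectangular} otherwise. Every rectangular layer became orthogonal to high accuracy. Some square layers did not, and ended with a smallest singular value near zero and a largest one above one. We know of no proof of either phenomenon, in any dimension. We therefore ask: \emph{for which layers are all local minima of $\cL$ orthogonal?}

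After a review of earlier work, we proceed as follows.
\begin{itemize}
\item Section~\ref{sec:geometry} develops our main tool, an inequality satisfied at second-order critical points when $d=1$ (Proposition~\ref{prop:trace}). We obtain it by rotating the kernel with skew-Hermitian \emph{rational} matrices, which turns the second variation into a sum of residues.
\item Section~\ref{sec:benign} contains the positive results. Proposition~\ref{prop:main} settles the rectangular case for $d=1$: every second-order critical point is orthogonal. Global convergence of gradient descent follows (Proposition~\ref{prop:gd}). For any $d$ and $S=1$, there is no spurious valley when $\max(M,C)>k^{d-1}\min(M,C)$ (Proposition~\ref{prop:barrier}).
\item Section~\ref{sec:spurious} contains the negative results. Proposition~\ref{prop:square} settles the square case with unit stride for $d\geq2$: a spurious local minimum exists for every width and every $k\geq2$, and its singular values behave as in the failed runs of \citet{achour2022}. Proposition~\ref{prop:topology} gives rectangular layers with spurious local minima for $d\geq5$.
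\end{itemize}

Two cases are not decided here. The first is that of square layers with $d=1$. The second is that of rectangular layers with $2\leq d\leq4$ outside the scope of Proposition~\ref{prop:barrier}, which includes part of the experiment above.

\paragraph{Notation}
We write $m=k-1$, and $\bT$ for the unit circle. The symbol $\int$ stands for the average over $\bT^d$. All polynomials, Laurent polynomials and rational functions have real coefficients. For a matrix $X$ of such functions we let $X^*(z)=X(1/z)^\top$, which is the conjugate transpose of $X(z)$ on $\bT^d$. We call $X$ Hermitian if $X^*=X$. We use $\inner{X}{Y}=\int\tr(X^*Y)$ and $\|X\|^2=\inner XX$, so that $\|\cdot\|$ is the Euclidean norm of the coefficients. The $e_i$ are the canonical basis vectors. A \emph{second-order critical point} has zero gradient and positive semidefinite Hessian. A local minimum is \emph{spurious} if it is not global.

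\subsection{Prior Work on Orthogonal Convolutions}

\subsubsection{Parametrizations}
One can enforce orthogonality by construction. \citet{xiao2018}, \citet{li2019} and \citet{su2022} compose elementary orthogonal filters, as in the theory of paraunitary filter banks \citep{vaidyanathan1993}. These constructions are exhaustive for $d=1$, but miss some orthogonal kernels of a given size for $d=2$. \citet{trockman2021} and \citet{singla2021} apply the Cayley transform or the exponential to a skew-symmetric convolution, which enlarges the support of the filter.

\subsubsection{Regularization}
The penalty \eqref{eq:problem} leaves the architecture unchanged and costs one small convolution to evaluate. \citet{achour2022} characterize the architectures for which it has a zero, and prove that a small value of $\cL$ implies approximate orthogonality for signals of any size. Their theorems describe what is gained by making $\cL$ small. Ours concern whether a descent method can make it small.

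\subsection{Landscapes of Low-Rank Factorizations}

Let $n=\max(M,CS^d)$ and $p=\min(M,CS^d)$. For $S=1$, problem \eqref{eq:problem} is a rank-$n$ factorization, in the sense of \citet{burer2003}, of a semidefinite least-squares problem with about $p^2(2k-1)^d/2$ equations. General guarantees for such problems need $n^2/2$ to exceed the number of equations, that is $n\gtrsim p(2k-1)^{d/2}$, and they hold for generic or perturbed costs \citep{boumal2016,bhojanapalli2018}. Guarantees at lower rank typically rely on a restricted isometry property \citep{ge2017}. That property fails here, because many unrelated kernels share the same self-correlation. By comparison, we need $n>p$ for $d=1$, and $n>kp$ for our result on valleys for $d=2$.

The closest results concern sums of squares. \citet{legat2023} prove that fitting a nonnegative univariate polynomial by a sum of two squares has no spurious second-order critical point. This is an analogue of the case $d=p=1$. \citet{blekherman2024} show that the statement does not extend to rational normal scrolls, the setting that corresponds to matrix polynomials. From these two works we take the idea of testing the Hessian on syzygies, which we call neutral directions, and of exploiting those on which it vanishes. Our result holds for all $p$ because the target is the identity. Section~\ref{sec:1d} shows that it fails for other targets.

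\section{Geometry of the Penalty and a Trace Inequality}\label{sec:geometry}

Define an $M\times CS^d$ polynomial matrix, with columns indexed by a channel $c$ and a phase $s\in\{0,\dots,S-1\}^d$, by
\[
\hK(z)_{i,(c,s)}=\sum_{t\equiv s \bmod S}(K_t)_{ic}\,z^t .
\]
Then $\hK\hK^*=\sum_u z^{Su}\sum_tK_{t+Su}K_t^\top$, and $\|\hK\hK^*-I\|^2-\|\hK^*\hK-I\|^2=M-CS^d$. Let $P=\hK$ if $M\geq CS^d$, and $P=\hK^\top$ otherwise. The matrix $P$ has size $n\times p$, and
\[
\cL=\|R\|^2,\qquad R=P^*P-I_p .
\]
We call any matrix obtained in this way a \emph{kernel}, and regard $\cL$ as a function of $P$. For two kernels $P$ and $Q$,
\begin{equation}\label{eq:expansion}
\begin{aligned}
\cL(P+\tau Q)&=\cL(P)+4\tau\inner{PR}{Q}+\tau^2H_P(Q)+O(\tau^3),\\
H_P(Q)&=\|P^*Q+Q^*P\|^2+2\inner{QR}{Q}.
\end{aligned}
\end{equation}
The proofs of all our statements are in the appendix.

\subsection{Neutral Directions}

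For the rest of this section, $d=1$ and $n>p$. To keep track of the stride, we attach integer labels $s_1,\dots,s_n$ to the rows of $P$ and $s'_1,\dots,s'_p$ to its columns. Matrices of size $n\times n$, $p\times n$ and $p\times p$ inherit these labels. A rational matrix is \emph{graded} if each entry with row label $a$ and column label $b$ lies in $z^{a-b}\,\bR(z^S)$. For a suitable choice of labels, the kernels are exactly the graded $n\times p$ polynomial matrices of degree at most $m$. The results of this section hold for arbitrary labels. When $S=1$ every matrix is graded, so the notion can be ignored on a first reading.

A kernel $Q$ is \emph{neutral} at $P$ if $P^*Q+Q^*P=0$. Along such a direction the positive term of $H_P$ disappears, which motivates the following definition.

\begin{definition}
Let $P$ be a kernel and $R$ a graded Hermitian $p\times p$ Laurent polynomial. The pair $(P,R)$ is \emph{stationary} if
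\begin{itemize}
\item[(S1)] $\inner{PR}{Y}=0$ for every kernel $Y$;
\item[(S2)] $\inner{QR}{Q}\geq0$ for every neutral $Q$;
\item[(S3)] if $Q$ is neutral and $\inner{QR}{Q}=0$, then $\inner{QR}{Y}=0$ for every kernel $Y$.
\end{itemize}
\end{definition}

Let $\mathcal H$ be the space of graded Hermitian $p\times p$ Laurent polynomials with exponents in $[-m,m]$.

\begin{lemma}\label{lem:stationary}
Let $f$ be of class $C^2$ on an open subset of $\mathcal H$. If $P$ is a second-order critical point of $P\mapsto f(P^*P)$, then $(P,\frac12\nabla f(P^*P))$ is stationary.
\end{lemma}

For the penalty $\cL$, the pair is $(P,P^*P-I_p)$. We will also need a second choice of $f$, and the next assumption covers both. Here $r$ is the rank of $P$ over the field $\bR(z)$.

\begin{assumption}\label{ass}
The pair $(P,R)$ is stationary. Moreover, either $r=p$ or $R$ commutes with $P^*P$.
\end{assumption}

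This assumption is in force until the end of the section. The filter $Z=PR$ would be the gradient, up to a constant factor, if the support of the kernel were unrestricted. By (S1), its coefficients of index $0,\dots,m$ are zero. Hence
\[
Z=Z_-+Z_+,\qquad Z_-\text{ has exponents}\leq-1,\qquad Z_+\text{ has exponents}\geq m+1 .
\]
The two tails are related to each other.

\begin{lemma}\label{lem:tails}
We have $Z_+P^*=PZ_-^*$ and $Z_-P^*=PZ_+^*$. If $R$ commutes with $P^*P$, then also $P^*Z_+=Z_-^*P$.
\end{lemma}

\subsection{Rotations with Poles}

If $N^*=-N$, then $Q=NP$ satisfies $P^*Q+Q^*P=0$. A constant $N$ is a symmetry of the problem and gives no information, and a nonconstant Laurent polynomial $N$ generally makes $NP$ too long. We use instead rational matrices $N$ whose poles are cancelled by $P$.

Let $\Din=\{|z|<1\}$ and $\Dout=\{|z|>1\}\cup\{\infty\}$. For a rational function $\psi$ and a subset $\Sigma$ of the Riemann sphere, $\Res_\Sigma\psi$ denotes the sum of the residues of the form $\psi(z)\,dz/z$ in $\Sigma$. Rotations with poles off the circle give directions of zero curvature, and (S3) turns each of them into a linear equation on the tails.

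\begin{lemma}[Flat rotations]\label{lem:flat}
Let $A$ be a graded rational $n\times n$ matrix such that $P^*A=0$ and $AP$ has no pole in $\Din$. Then, for every kernel $Y$,
\[
\Res_{\Din}\tr(Y^*AZ_+)+\Res_{\Dout}\tr(Y^*A^*Z_-)=0 .
\]
\end{lemma}

Let $P^\dagger$ be the Moore--Penrose inverse of $P$ over $\bR(z)$ with respect to the involution $*$, and set
\[
\Pi=P^\dagger P,\qquad E=I_n-PP^\dagger .
\]
On $\bT$ these are orthogonal projectors, of ranks $r$ and $n-r$. Being bounded there, they have no pole on $\bT$. The first use of Lemma~\ref{lem:flat} is to confine the tails to the column and row spaces of $P$.

\begin{lemma}\label{lem:range}
We have $EZ_\pm=0$ and $Z_\pm\Pi=Z_\pm$.
\end{lemma}

\subsection{The Trace Inequality}

Consider the scalar rational functions $\varphi_\pm=\tr(P^\dagger Z_\pm)$. Their sum is $\tr(\Pi R)$, so the mean of $\tr(\Pi R)$ is a sum of their residues. The next two lemmas control these residues. Both need $P^*$ to have a nonzero null vector, which is what $n>p$ provides.

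\begin{lemma}[Residues off the circle]\label{lem:off}
We have $\Res_{\Din}\varphi_+=0$ and $\Res_{\Dout}\varphi_-=0$.
\end{lemma}

\begin{lemma}[Residues on the circle]\label{lem:on}
We have $\Res_{\bT}\varphi_+\geq0$.
\end{lemma}

Together they give the inequality behind all our positive results.

\begin{proposition}[Trace inequality]\label{prop:trace}
If $d=1$, $n>p$ and Assumption~\ref{ass} holds, then $\int\tr(\Pi R)\geq0$.
\end{proposition}

\section{Rectangular Layers, and their Convergence Guarantees}\label{sec:benign}

\subsection{One-Dimensional Layers: One Extra Channel Suffices}\label{sec:1d}

We can now state the main result.

\begin{proposition}\label{prop:main}
Let $d=1$, $k\geq S\geq1$ and $M\neq CS$. Every second-order critical point of $\cL$ satisfies $\cL=0$. In particular, there is no spurious local minimum, and the Hessian has a negative eigenvalue at every critical point that is not orthogonal.
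\end{proposition}

At any critical point, $\|P^*P-\Pi\|^2=-\int\tr(\Pi R)$. The trace inequality thus forces every singular value of $P$ to be $0$ or $1$, at every frequency. If a zero remains, we construct a filter of length at most $k$ that is orthogonal to all translates of the existing filters, and this yields a direction of negative curvature.

\paragraph{The role of the identity}
The statement becomes false when $I_p$ is replaced by another attainable target. Take $k=2$, $S=1$, and let $B$ be the $6\times4$ block-diagonal matrix with two blocks equal to
\[
\begin{pmatrix}1&0\\ z&1\\ 0&z\end{pmatrix}.
\]
In each block, the solutions of $B^*x=0$ are the multiples of $(1,-z,z^2)^\top$. There is therefore $c>0$ with $\|B'^*x\|^2\geq c\|x\|^2$ for all $B'$ close to $B$ and all $x$ of degree at most one. Consider the target $F=\mathrm{diag}(B^*B,\varepsilon)$ with $0<\varepsilon<c$. By the matrix Fej\'er--Riesz theorem \citep{rosenblum1968}, some $6\times5$ kernel satisfies $P^*P=F$. Yet every $P=(B',x)$ near $(B,0)$ satisfies
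\[
\|P^*P-F\|^2\geq2\|B'^*x\|^2+\|x^*x-\varepsilon\|^2\geq\varepsilon^2+2(c-\varepsilon)\|x\|^2,
\]
so $(B,0)$ is a spurious local minimum.

\subsection{Gradient Descent}

Standard results on strict saddles convert Proposition~\ref{prop:main} into a guarantee for the iteration
\begin{equation}\label{eq:gd}
P_{j+1}=P_j-\eta\nabla\cL(P_j).
\end{equation}

\begin{proposition}\label{prop:gd}
Take the setting of Proposition~\ref{prop:main}. For every $c>0$ there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$ and almost every $P_0$ with $\cL(P_0)<c$, the iterates \eqref{eq:gd} converge to an orthogonal kernel.
\end{proposition}

The statement is asymptotic, and we do not claim a rate.

\subsection{Higher Dimensions: a Vanishing Barrier}

Let $d$ be arbitrary and $S=1$. This also covers the case where $S$ divides $k$, since that layer has the same penalty as a unit-stride layer with $CS^d$ input channels and kernel size $k/S$. Expand $P$ in the last $d-1$ variables,
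\[
P(z)=\sum_{b\in\{0,\dots,m\}^{d-1}}P_b(z_1)\,(z_2,\dots,z_d)^b,
\]
and place the blocks $P_b$ side by side. The result is a one-dimensional kernel $\widetilde P$ of size $n\times q$, with $q=pk^{d-1}$, and $\cL$ is a convex function of $\widetilde P^*\widetilde P$. The example of Section~\ref{sec:1d} shows that rank-deficient kernels can be traps for such functions. We keep away from them with a barrier,
\[
\cL_\varepsilon(P)=\cL(P)-\varepsilon\log\det\big(\widetilde P(1)^\top\widetilde P(1)\big),
\]
defined where $\widetilde P(1)$ has rank $q$. In the spirit of \citet{venturi2019}, a \emph{spurious valley} is a connected component of a set $\{\cL<c\}$ that contains no zero of $\cL$.

\begin{proposition}\label{prop:barrier}
Let $S=1$ and $n>pk^{d-1}$. For every $\varepsilon>0$, each second-order critical point $P$ of $\cL_\varepsilon$ satisfies $\cL(P)\leq\varepsilon q/2$. Moreover, $\cL$ has no spurious valley.
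\end{proposition}

For $3\times3$ kernels, the condition is that the ratio between the two channel counts exceeds three.

\section{Layers with Spurious Minima}\label{sec:spurious}

\subsection{Square Layers}

Let $d\geq2$ and $k\geq2$. Put $x=z_1^m$ and $y=z_2^m$, and define the scalar filter
\[
h=\tfrac1{\sqrt5}\,(1+x-y+xy).
\]
It places a $2\times2$ Hadamard matrix on four corners of the kernel.

\begin{proposition}\label{prop:square}
Let $d\geq2$, $k\geq2$, $S=1$ and $M=C$. The kernel $hI_C$ is a local minimum of $\cL$, with value $C/5$.
\end{proposition}

For $x=e^{i\alpha}$ and $y=e^{i\beta}$ we have $|h|^2=\frac45(1-\sin\alpha\sin\beta)$. The singular values of this layer therefore fill the interval $[0,\sqrt{8/5}]$, in line with the failures reported by \citet{achour2022}. Local minima of analytic functions are stable equilibria of the gradient flow \citep{absil2006}, so the flow misses the orthogonal kernels from an open set of initializations.

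\subsection{Rectangular Layers in High Dimension}

One may hope for an extension of Proposition~\ref{prop:main} to all $d$. A topological obstruction rules this out. It is of the same nature as the obstructions to compactly supported Wannier functions in band theory \citep{read2017}.

\begin{proposition}\label{prop:topology}
Let $S=1$ and $p=1$, let $n\geq3$ be odd, and let $d\geq2n-1$. For all large enough $k$, the penalty has a spurious valley, and hence a spurious local minimum. The value of this minimum is $O(k^{-a})$ for every $a>0$.
\end{proposition}

The smallest instance has one input channel, three output channels and $d=5$. The proposition also shows that no bound on the aspect ratio that is independent of $d$ and $k$ can exclude spurious minima.

\section*{Conclusion}

For one-dimensional rectangular layers, the orthogonality penalty has only global minima and strict saddles, and gradient descent finds an exactly orthogonal convolution. For square layers on images, the failures seen in practice have a rigorous counterpart at every width and every kernel size $k\geq2$. For rectangular layers in higher dimension, a large aspect ratio removes spurious valleys, and some condition of this type is necessary when $d\geq5$. The main remaining question is whether one extra channel suffices when $d=2$.

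\appendix

\section{Facts on Rational Matrices}\label{app:facts}

Throughout this appendix $d=1$. A rational matrix is \emph{regular} on a set if it has no pole there.

\paragraph{Gradings}
Let $\omega=e^{2\pi i/S}$. A real rational function $\psi$ lies in $z^a\,\bR(z^S)$ if and only if $\psi(\omega z)=\omega^a\psi(z)$. Products and adjoints of graded matrices are graded, and the trace of a graded square matrix lies in $\bR(z^S)$.

Since $\bR(z)=\bigoplus_{a=0}^{S-1}z^a\,\bR(z^S)$, every rational matrix has a \emph{graded part}, obtained by projecting each entry on the relevant summand. This projection maps polynomials to polynomials and commutes with multiplication by graded matrices on either side. It also preserves the property of having trace one.

\paragraph{The pseudoinverse}
Write $P=BG$, where $B$ has $r$ columns and $G$ has $r$ rows. Then $P^\dagger=G^*(GG^*)^{-1}(B^*B)^{-1}B^*$, with $P^\dagger=0$ if $r=0$. This matrix equals the usual pseudoinverse of $P(z)$ at all but finitely many points of $\bT$. Replacing $z$ by $\omega z$ multiplies $P$ on both sides by constant diagonal unitary matrices, and it follows that $P^\dagger$ is graded. We have $E^*=E$, $\Pi^*=\Pi$, $EP=0$, $P^*E=0$, $P\Pi=P$ and $\Pi P^\dagger=P^\dagger$.

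\paragraph{Principal parts}
For $\Sigma\in\{\Din,\bT\}$, let $X_\Sigma$ be the sum of the principal parts of $X$ at its poles in $\Sigma$. It is the unique rational matrix that vanishes at $\infty$, is regular outside $\Sigma$, and makes $X-X_\Sigma$ regular on $\Sigma$. Both sets are invariant under conjugation and rotation. By uniqueness, $X_\Sigma$ is real and graded whenever $X$ is.

\paragraph{Elementary kernels}
Let $Y_{ij}=z^te_ie_j^\top$, where $t\in\{0,\dots,S-1\}$ is congruent to $s_i-s'_j$. This is a kernel because $k\geq S$. For every $n\times n$ matrix $U$,
\begin{equation}\label{eq:frame}
\sum_{i=1}^n\sum_{j=1}^pY_{ij}^*\,U\,Y_{ij}=(\tr U)\,I_p .
\end{equation}

\paragraph{Residues}
The residues of a rational form on the sphere add up to zero. Hence, if $\psi_++\psi_-$ is regular on $\bT$,
\begin{equation}\label{eq:residue}
\int(\psi_++\psi_-)=\Res_{\Din}\psi_++\Res_{\bT}\psi_+-\Res_{\Dout}\psi_- .
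\end{equation}
The substitution $z\mapsto1/z$ gives $\Res_{\Dout}\psi=-\Res_{\Din}\psi^*$. Finally, for any kernel $Y$, the matrix $Z_+Y^*$ has only positive exponents and $Z_-Y^*$ has only negative ones. Therefore
\begin{equation}\label{eq:drop}
\begin{aligned}
\Res_{\Din}\tr(Y^*XZ_+)&=0&&\text{if $X$ is regular on $\Din$},\\
\Res_{\Dout}\tr(Y^*XZ_-)&=0&&\text{if $X$ is regular on $\Dout$}.
\end{aligned}
\end{equation}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:stationary}}
\begin{proof}
Let $F=P^*P$, $R=\frac12\nabla f(F)$ and $D_Q=P^*Q+Q^*P$. Since $(P+\tau Q)^*(P+\tau Q)=F+\tau D_Q+\tau^2Q^*Q$, the objective at $P+\tau Q$ equals
\[
f(F)+4\tau\inner{PR}{Q}+\tau^2\mathcal B(Q,Q)+o(\tau^2),
\]
where $\mathcal B(Q,Y)=\frac12\nabla^2f(F)[D_Q,D_Y]+2\inner{QR}{Y}$ is symmetric and bilinear. The linear term vanishes, which is (S1), and $\mathcal B$ is positive semidefinite. If $Q$ is neutral, then $\mathcal B(Q,Y)=2\inner{QR}{Y}$ for all $Y$. This gives (S2), and the Cauchy--Schwarz inequality for $\mathcal B$ gives (S3).
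\end{proof}

\subsection{Proof of Lemma~\ref{lem:tails}}
\begin{proof}
The matrix $PRP^*=Z_+P^*+Z_-P^*$ is Hermitian. Its first summand has only positive exponents and its second only negative ones, so each is the adjoint of the other. This proves the first two identities. If $R$ commutes with $P^*P$, then $P^*PR=P^*Z_++P^*Z_-$ is Hermitian, and the same argument applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}
\begin{proof}
Let $N=A_{\Din}-(A_{\Din})^*$. This matrix is graded, regular on $\bT$, and satisfies $N^*=-N$. Moreover $N-A$ is regular on $\Din$, and so $N+A^*=-(N-A)^*$ is regular on $\Dout$.

Put $Q=NP$. Since $A^*P=(P^*A)^*=0$, we have both
\[
Q=AP+(N-A)P\qquad\text{and}\qquad Q=(N+A^*)P .
\]
The first expression shows that $Q$ is regular on $\Din$. The second shows that $Q$ has no finite pole in $\Dout$ and is $O(z^m)$ at infinity. As $Q$ is graded and regular on $\bT$, it is a kernel, and it is neutral.

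We have $QR=NZ$. For any kernel $Y$, equations \eqref{eq:residue} and \eqref{eq:drop} give
\begin{align}
\inner{Y}{QR}&=\Res_{\Din}\tr(Y^*NZ_+)-\Res_{\Dout}\tr(Y^*NZ_-)\nonumber\\
&=\Res_{\Din}\tr(Y^*AZ_+)+\Res_{\Dout}\tr(Y^*A^*Z_-).\label{eq:pairing}
\end{align}
By (S3), it suffices to show that this vanishes for $Y=Q$. We have $Q^*=-P^*N=-P^*(N-A)$. By Lemma~\ref{lem:tails},
\[
\tr(Q^*AZ_+)=-\tr\big((N-A)AZ_+P^*\big)=-\tr\big((N-A)(AP)Z_-^*\big).
\]
The three factors on the right are regular on $\Din$, and $Z_-^*$ vanishes at $0$. The first term of \eqref{eq:pairing} is thus zero. So is the second, because
\[
\tr(Q^*A^*Z_-)=-\tr(NA^*Z_-P^*)=-\tr(NA^*PZ_+^*)=0 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:range}}
\begin{proof}
We have $EZ=0$. We also have $Z\Pi=Z$. This is clear if $r=p$. Otherwise $R$ commutes with $P^*P$, and $Z=(P^\dagger)^*P^*PR=(P^\dagger)^*RP^*P$. It is therefore enough to treat $Z_+$.

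Suppose that $r=p$. Then $\Pi=I_p$, and $EZ_+P^*=EPZ_-^*=0$ by Lemma~\ref{lem:tails}. Since $P^*$ has a right inverse, $EZ_+=0$.

Suppose now that $r<p$, so that $E$ has rank $n-r\geq2$. Fix indices $i,l\leq n$, and choose a nonzero polynomial $g$ such that
\[
A_1=g(z^S)\,z^{s_i-s_l}\,Ee_ie_l^\top E
\]
is a polynomial matrix. It is graded, with $P^*A_1=0$ and $A_1P=0$. For $\alpha\in(0,1)$ let $f_\alpha=\alpha^S/(z^S-\alpha^S)$. We apply Lemma~\ref{lem:flat} to $A=f_\alpha A_1$ and use $\Res_{\Dout}\psi=-\Res_{\Din}\psi^*$ on its second term. For every kernel $Y$, this gives
\[
\Res_{\Din}(f_\alpha\chi)=0,\qquad\text{where}\quad\chi=\tr\big(A_1(Z_+Y^*-YZ_-^*)\big).
\]
The function $\chi$ is a polynomial in $z^S$ that vanishes at $0$. The form $f_\alpha\,dz/z$ has residue $1/S$ at each of the $S$ points $\alpha\omega^a$. Hence $\Res_{\Din}(f_\alpha\chi)=\chi(\alpha)$. As $\alpha$ is arbitrary, $\chi=0$. As $i$ and $l$ are arbitrary,
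\[
EZ_+Y^*E=EYZ_-^*E\qquad\text{for every kernel }Y .
\]
For $Y=Y_{ij}=z^te_ie_j^\top$, this reads
\[
z^{-t}(EZ_+e_j)(Ee_i)^*=z^{t}(Ee_i)(e_j^\top Z_-^*E).
\]
Thus $EZ_+e_j$ is a multiple, over $\bR(z)$, of every nonzero column of $E$. Since $E$ has two independent columns, $EZ_+e_j=0$ for all $j$.

Finally, $R$ commutes with $P^*P$ in this case. Lemma~\ref{lem:tails} gives
\[
Z_+=PP^\dagger Z_+=(P^\dagger)^*P^*Z_+=(P^\dagger)^*Z_-^*P,
\]
whence $Z_+\Pi=Z_+$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:off}}
\begin{proof}
We first construct graded matrices $U$, of size $n\times n$, and $G$, of size $p\times n$, such that
\[
P^*U=0,\qquad\tr U=1,\qquad PGP=P,\qquad U\text{ and }GP\text{ are polynomial}.
\]
Since $n>p$, there is a polynomial vector $u$ with coprime entries and $P^*u=0$. B\'ezout's identity gives a polynomial vector $v$ with $v^\top u=1$, and we take $U=uv^\top$. Next, write the Smith form $P=V_1\left(\begin{smallmatrix}D&0\\0&0\end{smallmatrix}\right)V_2$, where $V_1,V_2$ are unimodular and $D$ is a nonsingular diagonal $r\times r$ matrix. We take $G=V_2^{-1}\left(\begin{smallmatrix}D^{-1}&0\\0&0\end{smallmatrix}\right)V_1^{-1}$. These matrices have the displayed properties, and so do their graded parts, which we use from now on.

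By Lemma~\ref{lem:range}, $Z_\pm=PP^\dagger Z_\pm P^\dagger P$. This implies $U^*Z_-=0$, as well as
\[
\tr(GZ_+)=\tr\big(P^\dagger(PGP)P^\dagger Z_+\big)=\varphi_+ .
\]
The matrix $A=UY_{ij}G$ is graded, $P^*A=0$, and $AP$ is polynomial. Moreover $A^*Z_-=0$. Lemma~\ref{lem:flat} with $Y=Y_{ij}$ gives
\[
\Res_{\Din}\tr(Y_{ij}^*UY_{ij}GZ_+)=0 .
\]
Summing over $i$ and $j$ with \eqref{eq:frame}, we obtain $\Res_{\Din}\varphi_+=0$.

For the second claim we reverse the kernel. The map $Y\mapsto\check Y=z^mY(1/z)$ is an isometry onto the space of kernels with labels $m-s_i$ and $-s'_j$, and $\check X^*\check Y=(X^*Y)(1/z)$. The pair $(\check P,R(1/z))$ therefore satisfies Assumption~\ref{ass}. Its upper tail is $z^mZ_-(1/z)$, and $\check P^\dagger=z^{-m}P^\dagger(1/z)$. Its function $\varphi_+$ is thus $\varphi_-^*$. The first claim gives $\Res_{\Dout}\varphi_-=-\Res_{\Din}\varphi_-^*=0$.
\end{proof}

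\subsection{Proof of Lemma~\ref{lem:on}}
\begin{proof}
Fix $i$ and $j$, and let $A=EY_{ij}P^\dagger$. Then $A^*P=0$, and $A^*Z_+=0$ by Lemma~\ref{lem:range}. The matrix $AP=EY_{ij}\Pi$ is regular on $\bT$. Define
\[
B=A-A^*,\qquad N=\tfrac12\big(B_{\bT}-(B_{\bT})^*\big),\qquad\Gamma=N-B .
\]
The matrix $N$ is graded, satisfies $N^*=-N$, and is regular on $\Din\cup\Dout$. Since $B^*=-B$, we have $2\Gamma=(B_{\bT}-B)-(B_{\bT}-B)^*$, so $\Gamma$ is regular on $\bT$. It follows that
\[
Q_{ij}=NP=AP+\Gamma P
\]
has no finite pole and is $O(z^m)$ at infinity. It is a neutral kernel.

Write $Q=Q_{ij}$. The function $\tr(Q^*NZ)=\tr(Q^*QR)$ is regular on $\bT$, so \eqref{eq:residue} and \eqref{eq:drop} give
\[
\inner{Q}{QR}=\Res_{\bT}\tr(Q^*NZ_+)=\Res_{\bT}\tr(Q^*AZ_+).
\]
The last step uses $N=A-A^*+\Gamma$, the identity $A^*Z_+=0$ and the regularity of $\Gamma$. Now substitute $Q^*=\Pi Y_{ij}^*E+P^*\Gamma^*$. By Lemma~\ref{lem:tails},
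\[
\tr(P^*\Gamma^*AZ_+)=\tr(\Gamma^*AZ_+P^*)=\tr\big(\Gamma^*(AP)Z_-^*\big),
\]
which is regular on $\bT$. Hence
\[
\inner{Q_{ij}}{Q_{ij}R}=\Res_{\bT}\tr\big(\Pi\,Y_{ij}^*EY_{ij}\,P^\dagger Z_+\big).
\]
We sum over $i$ and $j$, using \eqref{eq:frame}, $\tr E=n-r$ and $\Pi P^\dagger=P^\dagger$. By (S2),
\[
(n-r)\Res_{\bT}\varphi_+=\sum_{i,j}\inner{Q_{ij}}{Q_{ij}R}\geq0 .
\]
Since $n-r>0$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trace}}
\begin{proof}
The function $\varphi_++\varphi_-=\tr(P^\dagger PR)=\tr(\Pi R)$ is regular on $\bT$. Apply \eqref{eq:residue} together with Lemmas~\ref{lem:off} and~\ref{lem:on}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
Let $P$ be a second-order critical point and $R=P^*P-I_p$. By Lemma~\ref{lem:stationary}, Assumption~\ref{ass} holds.

\medskip\noindent\textbf{The kernel is a partial isometry.}
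We have $P^*P-\Pi=\Pi R\Pi$. Using (S1) with $Y=P$, and then Proposition~\ref{prop:trace},
\[
\|P^*P-\Pi\|^2=\inner{R}{P^*P-\Pi}=\inner{PR}{P}-\int\tr(\Pi R)\leq0 .
\]
So $P^*P=\Pi$. If $r=p$, then $\cL(P)=0$. We assume $r<p$ and derive a contradiction.

\medskip\noindent\textbf{A short null vector.}
We work with $V=\hK^\top$, which is either $P$ or $P^\top$. It has size $CS\times M$, and the exponents in its $i$-th row are congruent to the phase $\sigma_i$ of that row. On $\bT$ it is a partial isometry of rank $r<\min(M,CS)$. Therefore $F=I-VV^*$ and $F'=I-V^*V$ are nonzero orthogonal projectors on $\bT$.

Let $\mathcal X$ be the real Hilbert space with orthonormal basis
\[
\{z^te_i:\ 1\leq i\leq CS,\ t\in\bZ,\ t\equiv\sigma_i \bmod S\}.
\]
Multiplication by $F$ is an orthogonal projector on $\mathcal X$ that commutes with multiplication by $z^S$. Let $\mathcal M$ be the closed subspace of those $u\in\mathcal X$ that satisfy $Fu=u$ and have no negative exponent. It contains $F(z^te_i)$ for all large $t\equiv\sigma_i$, so it is nonzero. We have $z^S\mathcal M\subset\mathcal M$, and the inclusion is strict because $\bigcap_jz^{jS}\mathcal M=\{0\}$. As in the operator-theoretic proof of the Fej\'er--Riesz theorem \citep{rosenblum1968}, we pick a nonzero $u\in\mathcal M$ orthogonal to $z^S\mathcal M$.

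Let $t\geq k$ with $t\equiv\sigma_i$. The exponents of $V^*(z^te_i)$ are positive multiples of $S$. Since also $t\geq S$, all exponents of $F(z^te_i)=z^te_i-VV^*(z^te_i)$ are at least $S$. This vector thus lies in $z^S\mathcal M$, and
\[
\inner{u}{z^te_i}=\inner{u}{F(z^te_i)}=0 .
\]
Hence $u$ is a polynomial of degree at most $m$. It satisfies $V^*u=V^*Fu=0$.

\medskip\noindent\textbf{Negative curvature.}
Choose $j$ with $e_j^\top F'\neq0$ and let $Q=ue_j^\top$. This is an admissible perturbation of $V$, and $V^*Q=0$. Up to an additive constant, $\cL=\|V^*V-I\|^2$. The expansion \eqref{eq:expansion}, written for $V$, shows that the second-order term along $Q$ is
\[
2\inner{Q(V^*V-I)}{Q}=-2\|QF'\|^2<0 .
\]
This contradicts second-order criticality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gd}}
\begin{proof}
The constant coefficient of $R$ has trace $\|P\|^2-p$, so $\cL(P)\geq(\|P\|^2-p)^2/p$. The open set $\mathcal U=\{\cL<c\}$ is therefore bounded. Let $\beta$ bound the norms of the gradient and of the Hessian within distance one of $\mathcal U$, and take $\eta_0=1/\beta$. For $\eta<\eta_0$, the map $T=\mathrm{id}-\eta\nabla\cL$ moves points of $\mathcal U$ by less than one, has an invertible differential on $\mathcal U$, and satisfies
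\[
\cL(P)-\cL(T(P))\geq\tfrac\eta2\|\nabla\cL(P)\|^2=\tfrac12\|\nabla\cL(P)\|\,\|T(P)-P\| .
\]
In particular, $T$ maps $\mathcal U$ into itself.

A bounded sequence that satisfies this descent inequality for an analytic function converges to a single point \citep{absil2005}. That point is fixed by $T$, hence critical. If it is not orthogonal, Proposition~\ref{prop:main} shows that the differential of $T$ there has an eigenvalue larger than one. For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points that converge to such fixed points form a null set \citep{lee2019}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}
\begin{proof}
Let $F=\widetilde P^*\widetilde P$, with blocks $F_{bb'}=P_b^*P_{b'}$. Then $P^*P=\mathcal A(F)$, where
\[
\mathcal A(F)=\sum_{b,b'}F_{bb'}(z_1)\,(z_2,\dots,z_d)^{b'-b}
\]
is linear. With $\kappa=k^{d-1}$ we have $\mathcal A(I_q/\kappa)=I_p$. Moreover $\cL_\varepsilon(P)=f(F)$ for
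\[
f(F)=\|\mathcal A(F)-I_p\|^2-\varepsilon\log\det F(1).
\]
The map $P\mapsto\widetilde P$ is a linear isometry onto the one-dimensional $n\times q$ kernels.

Let $P$ be a second-order critical point of $\cL_\varepsilon$. By Lemma~\ref{lem:stationary}, the pair $(\widetilde P,\frac12\nabla f(F))$ is stationary, and $\widetilde P$ has rank $q<n$. Condition (S1) gives $\inner{\nabla f(F)}{F}=0$, and Proposition~\ref{prop:trace} gives $\inner{\nabla f(F)}{I_q}\geq0$. Therefore
\[
0\geq\inner{\nabla f(F)}{F-I_q/\kappa}=2\cL(P)-\varepsilon q+\frac\varepsilon\kappa\tr\big(F(1)^{-1}\big)\geq2\cL(P)-\varepsilon q .
\]

Now let $\mathcal V$ be a connected component of $\{\cL<c\}$. It is open and bounded, and $\cL=c>0$ on its boundary. The barrier $-\log\det F(1)$, extended by $+\infty$, is lower semicontinuous and bounded below on $\overline{\mathcal V}$. It is finite at some $P_0\in\mathcal V$, since it is finite on a dense set. For small $\varepsilon$, the value $\cL_\varepsilon(P_0)$ is thus below the infimum of $\cL_\varepsilon$ on the boundary. The minimum of $\cL_\varepsilon$ over $\overline{\mathcal V}$ is then attained in $\mathcal V$, at a second-order critical point, where $\cL\leq\varepsilon q/2$. Letting $\varepsilon\to0$ yields a zero of $\cL$ in $\overline{\mathcal V}$, and this zero cannot lie on the boundary.
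\end{proof}

\subsection{Proof of Proposition~\ref{prop:square}}
\begin{proof}
We call \emph{corners} the four coefficients of a kernel attached to the monomials $1,x,y,xy$. The Hessian at $hI$ is degenerate along some perturbations with skew-symmetric corners. We first show that it is positive definite on the space $\mathcal S$ of kernels whose corners are symmetric matrices, and then handle the other directions by a nonlinear change of variables.

\medskip\noindent\textbf{The Hessian on $\mathcal S$.}
By \eqref{eq:expansion},
\[
H_{hI}(Q)=2\int(2h^*h-1)\tr(Q^*Q)+2\int(h^2)^*\tr(Q^2).
\]
Direct expansion gives
\begin{align*}
5(2h^*h-1)&=3+2\big(xy+(xy)^{-1}-xy^{-1}-x^{-1}y\big),\\
5h^2&=1+x^2+y^2+x^2y^2+2\big(x-y+x^2y-xy^2\big).
\end{align*}
Write $Q=\sum_tQ_tz^t$. Let $a_t$ and $b_t$ be the coefficients of the first and second polynomial above. Then
\[
\tfrac52H_{hI}(Q)=\sum_{t,t'}a_{t-t'}\inner{Q_t}{Q_{t'}}+\sum_{t,t'}b_{t+t'}\tr(Q_tQ_{t'}).
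\]
The indices split into three groups that do not interact.
\begin{itemize}
\item \emph{Indices with $(t_3,\dots,t_d)\neq0$.} They do not occur in the second sum. In the first, each is coupled to at most one other index, with a coefficient $\pm2$. Their contribution is at least $(3-2)\sum\|Q_t\|^2$.
\item \emph{Other indices that are not corners.} The first sum gives $3\sum\|Q_t\|^2$. In the second, such an index occurs only if it lies on an edge of the square $[0,m]^2$. It is then coupled only to its mirror image on that edge, with a coefficient $\pm2$. The contribution is again at least $\sum\|Q_t\|^2$.
\item \emph{Corners.} Write this part of $Q$ as $X_1+X_2x-X_3y+X_4xy$, with $X_l$ symmetric. The contribution is
\[
4\sum_l\|X_l\|^2+4\inner{X_1}{X_4}+4\inner{X_2}{X_3}+4\inner{X_1+X_4}{X_2+X_3},
\]
which equals $2\sum_l\|X_l\|^2+2\|\sum_lX_l\|^2$.
\end{itemize}
We conclude that
\begin{equation}\label{eq:coercive}
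H_{hI}(Q)\geq\tfrac25\|Q\|^2\qquad\text{for all }Q\in\mathcal S .
\end{equation}

\medskip\noindent\textbf{Kernels with orthogonal corners.}
For orthogonal matrices $O=(O_1,\dots,O_4)$, let
\[
P_O=\tfrac1{\sqrt5}(O_1+O_2x-O_3y+O_4xy).
\]
Then $P_O^*P_O-I=\rho_O+\Delta_O$, where
\begin{align*}
5\rho_O&=-I+W_1+W_1^*,&W_1&=O_1^\top O_4\,xy-O_3^\top O_2\,xy^{-1},\\
5\Delta_O&=W_2+W_2^*,&W_2&=(O_1^\top O_2-O_3^\top O_4)\,x+(O_2^\top O_4-O_1^\top O_3)\,y .
\end{align*}
We have $\|\rho_O\|^2=C/5$ and $\inner{\rho_O}{I}=-C/5$. The coefficients of $5\sqrt5\,P_O\rho_O$ at $1$, $x$, $y$ and $xy$ are
\[
-O_1+O_4O_4^\top O_1,\quad-O_2+O_3O_3^\top O_2,\quad O_3-O_2O_2^\top O_3,\quad-O_4+O_1O_1^\top O_4 .
\]
They are all zero, and no other monomial of $P_O\rho_O$ lies in the support of a kernel. So $P_O\rho_O$ is orthogonal to all kernels. For $P=P_O+\xi$ it follows that $\inner{\rho_O}{P^*P}=\inner{\rho_O}{\xi^*\xi}$. Using $\|R\|^2=\|R-\rho_O\|^2+2\inner{\rho_O}{R}-\|\rho_O\|^2$, we obtain the exact identity
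\begin{equation}\label{eq:exact}
\cL(P_O+\xi)=\frac C5+\big\|\Delta_O+P_O^*\xi+\xi^*P_O+\xi^*\xi\big\|^2+2\inner{\rho_O}{\xi^*\xi}.
\end{equation}
When all $O_l=I$, we have $P_O=hI$, $\Delta_O=0$ and $\rho_O=(h^*h-1)I$. In particular $\cL(hI)=C/5$.

\medskip\noindent\textbf{Local minimality.}
Let $P\to hI$. The polar decompositions of its corners give $P=P_O+\xi$ with $O_l\to I$ and $\xi\to0$, where the corners of $\xi$ are of the form $O_lX_l$ with $X_l$ symmetric. Replacing $O_lX_l$ by $X_l$ gives $\xi_0\in\mathcal S$ with $\|\xi_0\|=\|\xi\|$ and $\xi=\xi_0+o(\|\xi\|)$. Put $D=h^*\xi_0+\xi_0^*h$. Then \eqref{eq:exact} becomes
\[
\cL(P)-\frac C5=\|\Delta_O\|^2+2\inner{\Delta_O}{D}+H_{hI}(\xi_0)+o\big(\|\Delta_O\|^2+\|\xi\|^2\big).
\]
The coefficients of $D$ at $x^{\pm1}$ and $y^{\pm1}$ involve only the corners of $\xi_0$, so they are symmetric. Each coefficient of $5\Delta_O$ is a difference $U-U'$ of orthogonal matrices that tend to $I$. The identity $U+U^\top=2I-(U-I)^\top(U-I)$ shows that the symmetric part of $U-U'$ is $o(\|U-U'\|)$. Hence $\inner{\Delta_O}{D}=o(\|\Delta_O\|\,\|\xi\|)$. With \eqref{eq:coercive}, we get
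\[
\cL(P)-\frac C5\geq(1-o(1))\Big(\|\Delta_O\|^2+\tfrac25\|\xi\|^2\Big),
\]
which is nonnegative near $hI$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:topology}}
\begin{proof}
Let $D=2n-1$, and identify the unit sphere of $\bC^n$ with $\mathbb S^D$. We use the following theorem of \citet{loday1973}: for $D\geq2$, every map from $\bT^D\subset\bR^{2D}$ to $\mathbb S^D$ that is polynomial in the real coordinates is null-homotopic.

\medskip\noindent\textbf{An invariant.}
Let $c=(2k-1)^{-d}$ and $\ell=\lfloor m/2\rfloor$. The function $|P|^2-1$ has at most $1/c$ nonzero Fourier coefficients, so its supremum norm on $\bT^d$ is at most $\sqrt{\cL(P)/c}$. If $\cL(P)<c$, then $P$ does not vanish on $\bT^d$. We can thus define $\deg P$ as the degree of the map
\[
\bT^D\to\mathbb S^D,\qquad z\mapsto(z_1\cdots z_D)^{-\ell}\,\frac{P(z,1,\dots,1)}{|P(z,1,\dots,1)|}.
\]
This integer is constant on each connected component of $\{\cL<c\}$. If $\cL(P)=0$, the map is polynomial in the real coordinates, so $\deg P=0$.

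\medskip\noindent\textbf{A kernel of nonzero degree.}
Choose a small closed ball $\mathcal B\subset\bT^D$ disjoint from its complex conjugate. Let $g:\bT^D\to\mathbb S^D$ be a smooth map that equals $e_1$ outside these two balls and near their boundaries, wraps $\mathcal B$ once around the sphere, and is defined on the conjugate ball by $g(\bar z)=\overline{g(z)}$. Conjugation has degree $(-1)^D$ on $\bT^D$ and $(-1)^n$ on $\mathbb S^D$. Both $D$ and $n$ are odd, so $g$ has degree $1+(-1)^{D+n}=2$.

The relation $g(\bar z)=\overline{g(z)}$ holds everywhere, so the Fourier coefficients of $g$ are real. Let $g_\ell$ be its partial Fourier sum over $[-\ell,\ell]^D$. Since $g$ is smooth, $\sup|g_\ell-g|=O(k^{-a})$ for every $a$. Then $P=(z_1\cdots z_D)^\ell g_\ell$ is a kernel with $\cL(P)=O(k^{-a})$ for every $a$. For large $k$, we have $\cL(P)<c$ and $\deg P=2$.

The component of $\{\cL<c\}$ that contains $P$ therefore contains no zero of $\cL$. It is open and bounded, and $\cL=c$ on its boundary. So $\cL$ attains a minimum on it, with a value in $(0,\cL(P)]$.
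\end{proof}

\end{document}
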